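# Hop-by-Hop Traffic Engineering in Symmetric Networks Can Trade Link Parameters for Forwarding Tables, Down to a Girth Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**—The PEFT protocol of Xu, Chiang and Rexford steers traffic with one weight per link. This paper determines how much less information is enough to keep the maximum link utilization within a factor $\alpha$ of optimal. The network has $N$ nodes and $E$ links, and its capacities are symmetric, polynomially bounded and known to the routers. A source-independent hash, shared by all routers, selects one of $Q$ destination-based forwarding tables; PEFT has $Q=1$. Fix a non-integer $\alpha>1$, and let $\gamma$ be the largest number of edges in a subgraph with no cycle of length at most $\alpha+1$. We prove that, for worst-case capacities, the operator needs to announce $\gamma+E/Q$ bits, up to a factor $2^{O(\sqrt{\log N})}$. This holds on every connected topology for which $\gamma+E/Q$ exceeds a constant multiple of $N\log N$. So on sufficiently dense topologies, PEFT's parameter count is nearly optimal in its own forwarding model, even for large constant $\alpha$. Extra tables reduce it proportionally, down to a barrier that tunnels cannot cross either. The general upper bound is an existence result. With polynomially many tables, a polynomial-time protocol uses $O(\gamma\log^2N)$ bits when $\gamma$ is given.

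**Keywords:** Traffic engineering, link-state routing, hop-by-hop forwarding, girth, lower bounds.

## I. INTRODUCTION

A link-state design spends two resources. One is the *announcement*, the traffic-dependent information that the operator floods to the routers. The other is *forwarding state*, the tables that routers derive from the announcement. PEFT [1] approaches the optimal multi-commodity flow with $E$ announced weights and one table of splitting ratios per router.

Could the announcement be much shorter if a constant factor in utilization were acceptable? We show that on dense topologies it cannot, as long as each router has a single destination-based table. Suppose, however, that all routers compute the same hash of a packet, its *tag*, and use it to choose among $Q$ tables. Forwarding remains hop-by-hop and needs no tunnels. Yet the announcement can shrink by a factor of nearly $Q$, until it reaches the size of the largest subgraph without short cycles.

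Theorem 4 states this trade-off for every sufficiently dense topology. It concerns maximum link utilization under worst-case symmetric, polynomially bounded capacities. Table I specializes it to the full mesh.

**TABLE I.** Bits needed on the full mesh for fixed $\alpha$, up to a factor $N^{o(1)}$. The lower bound $N^{1+1/k}$ assumes Erdős's girth conjecture unless $k\in\{1,2,3,5\}$.

| Ratio | One table, as in PEFT | $Q$ tables | Arbitrary tunnels |
|---|---|---|---|
| $1<\alpha<3$ | $N^2$ | $N^2$ | $N^2$ |
| $3<\alpha<5$ | $N^2$ | $N^2/Q+N^{3/2}$ | $N^{3/2}$ |
| $5<\alpha<7$ | $N^2$ | $N^2/Q+N^{4/3}$ | $N^{4/3}$ |
| $2k-1<\alpha<2k+1$ | $N^2$ | $N^2/Q+N^{1+1/k}$ | $N^{1+1/k}$ |

Earlier work lies at two extremes. At one, optimal flows can be placed on shortest paths [2], and their splitting ratios can be derived from one [1] or two [3] weights per link. At the other, oblivious routing announces nothing and has ratio $O(\log N)$ in undirected networks [4], but its routes depend on the source. Destination-based oblivious routing is studied in [5]. Semi-oblivious routing [6] restricts the paths but still adapts rates for each node pair. Multiple tables appear in multi-topology routing [7] and path splicing [8]. We know of no published result that determines the announcement length for a constant ratio, or its dependence on the number of tables.

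Several of our tools are borrowed. Girth plays a similar role for spanners [9] and distance oracles [10]. Those structures preserve distances, whereas we must also control the load on every link. Lemma 1 combines the greedy spanner [9] with multiplicative weights [11], and Lemma 2 adapts the sampling argument of Karger, Klein and Tarjan [12]. Lemma 5 is an entropy-increment argument in the spirit of [13], with a price-weighted entropy reminiscent of [14]. Our hard networks develop the example of direct links with a shared bypass in [15].

The main new step is the choice of link prices in Sec. IV. It makes each link usable in a number of tables at most proportional to its price. Link loads then depend only weakly on any single demand, so one configuration serves many traffic matrices.

Sec. II defines the model. Sec. III builds the traffic-independent structure, Sec. IV routes one matrix, and Sec. V derives short announcements. Sec. VI proves the lower bounds, and Sec. VII concludes. The Appendix contains the polynomial-time protocol.

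## II. BACKGROUND AND MODEL

### A. Networks and Optimality

A topology $G$ is a connected simple graph on $N\ge3$ nodes. Each *edge* $a$ consists of two opposite *links* $e,\bar e$ with the same capacity $c_e=c_{\bar e}=c_a>0$. There are $E$ links. A traffic matrix $D$ gives a demand $D_i\ge0$ to each ordered pair $i=(s,t)$, and need not be symmetric. Let $\mathrm{OPT}(D)$ be the least maximum link utilization of a multi-commodity flow for $D$.

Let $d$ be the shortest-path distance under any link weights. Write $d_i$ for the distance of pair $i$, and $d(e)$ for the distance from the tail of $e$ to its head. The triangle inequality along the paths of an optimal flow gives

$$\sum_iD_id_i\le \mathrm{OPT}(D)\sum_ec_e\,d(e).\tag{1}$$

### B. Configurations and Protocols

A *configuration* gives each pair $i=(s,t)$ a distribution over walks from $s$ to $t$. If $x_i(e)$ is the expected number of traversals of $e$, the utilization of $e$ is $\sum_iD_ix_i(e)/c_e$. This definition includes arbitrary tunnels.

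A *$Q$-table configuration* is a special case. A packet for $t$ receives a tag $q\in\{1,\dots,Q\}$ with probability $\pi^t_q$, regardless of its source, and keeps that tag. At node $u$ it takes link $(u,v)$ with probability $\phi^{q,t}_{u,v}$, independently of its earlier hops. Our lower bounds allow loops. Our protocols are loop-free and have uniformly distributed tags.

**Announcement problem.** *A $B$-bit protocol for a capacitated network is a list of at most $2^B$ configurations, from which the operator selects one after seeing $D$. It has ratio $\alpha$ if, for every $D$, some listed configuration has maximum utilization at most $\alpha\,\mathrm{OPT}(D)$. How small can $B$ be?*

We count bits because one real number can encode arbitrarily many parameters. PEFT with $b$-bit weights is a one-table protocol with $B=bE$.

### C. The Girth Parameter

For an integer $r\ge1$, let $\gamma_r(G)$ be the largest number of edges in a subgraph of $G$ with no cycle of length at most $r+1$. On the full mesh, $\gamma_{2k-1}$ and $\gamma_{2k}$ are $O(N^{1+1/k})$. This order is attained for $k=1,2,3,5$, and is conjectured to be attained for all $k$; see [10].

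## III. THEORETICAL FOUNDATION: SPARSE TABLES

In Secs. III–V, fix $r$, $Q$ and $0<\varepsilon\le1/20$, and scale the capacities to lie in $[1,U]$. Table II lists the parameters.

**TABLE II.** Key notation.

| Symbol | Value | Role |
|---|---|---|
| $\gamma$ | $\gamma_r(G)$ | girth parameter |
| $L$ | $\ln(2N^3U/\varepsilon)$ | logarithmic range of demands |
| $J$ | $\lceil\log_2(5EU/\varepsilon)\rceil+1$ | number of dyadic classes |
| $K$ | $1+\lceil\sqrt{\log_2Q}\rceil$ | number of levels |
| $b$ | $2^{K-1}$ | density ratio of adjacent levels |
| $\Lambda$ | $8r/\varepsilon$ | weight ratio of adjacent levels |
| $A$ | $r(1+9\varepsilon)$ | target utilization |

### A. Base Subgraphs

We first give each tag a sparse subgraph. On average, these subgraphs can carry whatever $G$ can, at a loss of about $r$.

**Lemma 1.** *There are edge sets $S^1,\dots,S^Q$, each of size at most $J\gamma+2E\ln E/(\varepsilon^2Q)$, and for each edge $a$ a path $\Pi^q_a\subseteq S^q$ joining its ends, such that every edge $f$ satisfies*

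$$\frac1Q\sum_q\ \sum_{a:\,f\in\Pi^q_a}c_a\le r(1+\varepsilon)^2c_f.$$

*Proof:* Put $\rho=\varepsilon^2rQ/\ln E$. If $\rho<4$, let each $S^q$ contain all edges and let $\Pi^q_a=a$. The size bound holds because $E/2<2E/\rho$.

Otherwise, build the sets in turn, maintaining numbers $z_a$ that are initially $1$. Divide the edges into at most $J$ dyadic capacity classes. To build $S^q$, scan each class in nondecreasing order of the length $z_a/c_a$. Assigning a path to $a$ places load $c_a$ on each of its edges. Call $f$ *full* once its load in this round exceeds $(\rho-2)c_f$. If the ends of $a$ are joined by at most $r$ non-full edges of $S^q$ from the same class, assign that path to $a$. If not, add $a$ to $S^q$ and set $\Pi^q_a=a$.

Within a class, the edges that never become full contain no cycle of length at most $r+1$, since the last edge of such a cycle would not have been added. There are therefore at most $J\gamma$ of them in all. Each path adds less than $2c_f$ to the load of $f$, so a full edge carries at least $(\rho-2)/2\ge\rho/4$ paths. The paths have at most $rE/2$ edges in total, so at most $2rE/\rho$ edges are full. This proves the size bound.

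Let $y^q_f\le\rho$ be the load of $f$ divided by $c_f$. The path $\Pi^q_a$ is at most $r$ times as long as $a$, so $\sum_fz_fy^q_f\le r\sum_az_a$. After the round, multiply $z_f$ by $1+\varepsilon y^q_f/\rho$. After all $Q$ rounds,

$$(1+\varepsilon)^{\sum_qy^q_f/\rho}\le z_f\le E\exp(\varepsilon rQ/\rho).$$

Hence $Q^{-1}\sum_qy^q_f\le\varepsilon r(1+\varepsilon)/\ln(1+\varepsilon)\le r(1+\varepsilon)^2$. ∎

### B. Reserve Levels

High prices can make one base subgraph useless near a node. Each tag therefore keeps the other edges in reserve, arranged in levels. Give each pair $(q,a)$ a level $k(q,a)\in\{1,\dots,K\}$.

Given a coloring of the edges, call $(q,a)$ *exposed* unless the ends of $a$ are joined by a path of at most $r$ edges, all having the color of $a$ and a lower level than $a$ in tag $q$.

**Lemma 2.** *The levels can be chosen so that, for every coloring with $J$ colors, the number of exposed pairs is $O\big(Kb\,(QJ\gamma+E\ln J)\big)$.*

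*Proof:* Choose the levels independently, with $\Pr[k(q,a)\le k]=b^{k-K}$. Since $b^{K-1}\ge Q$, the expected number of pairs at level $1$ is at most $E/2$. With probability at least $1/2$, there are at most $E$ of them.

Fix a coloring and a level $k\ge2$, and condition on the set of pairs of level at most $k$. Each of these independently has level below $k$ with probability $1/b$. Scan them, keeping an initially empty graph for each tag and color. If the ends of $a$ are within $r$ hops in the graph for $q$ and the color of $a$, skip $(q,a)$. Otherwise *test* whether its level is below $k$, and add $a$ to that graph if so.

None of these graphs acquires a cycle of length at most $r+1$, so at most $QJ\gamma$ tests succeed. Every exposed pair of level $k$ is tested. Put $T=\lceil8b(QJ\gamma+E\ln J+\ln4K)\rceil$. By the Chernoff bound, the probability of $T$ or more tests is at most

$$\Pr[\mathrm{Bin}(T,1/b)\le QJ\gamma]\le\exp(-T/(8b))\le J^{-E}/(4K).$$

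A union bound over colorings and levels gives failure probability at most $1/4$. So some choice of levels has at most $E+KT$ exposed pairs under every coloring. ∎

Fix these sets and levels. Call $(q,a)$ *marked* if it is exposed or if $a\in S^q$. Under every coloring there are at most $QM$ marked pairs, for a number

$$M=O\big(KbL\,\varepsilon^{-2}(\gamma+E/Q)\big).\tag{2}$$

## IV. A LINK-STATE CONFIGURATION FOR ONE MATRIX

### A. Link Weights

Let $P\in[1/E,\,5/\varepsilon]^E$ be a vector of link prices. Write $|P|=\sum_eP_e$. For an edge $a=\{e,\bar e\}$, write $P_a=P_e+P_{\bar e}$ and $\ell_a=P_a/c_a$. The weight of link $e$ in tag $q$ is

$$w^q_e=\begin{cases}(P_e+\varepsilon P_a)/c_a&\text{if }a\in S^q,\\ \Lambda^{k(q,a)}\ell_a&\text{otherwise.}\end{cases}$$

These weights are linear in $P$, and

$$\varepsilon\ell_a\le w^q_e\le\Lambda^{k(q,a)}\ell_a\le\Lambda^K\ell_a.\tag{3}$$

Let $d^q$ be the distance under $w^q$, and let $\bar d$ be its average over $q$. The two links of an edge $f\in S^q$ have total weight $(1+2\varepsilon)\ell_f$. Routing along the paths of Lemma 1 therefore gives

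$$\sum_ec_e\bar d(e)\le r(1+\varepsilon)^2(1+2\varepsilon)|P|.\tag{4}$$

### B. Live Edges

For $a\in S^q$, put $y^q_a=\infty$. For $a\notin S^q$, let $y^q_a$ be $c_a/\Lambda$ times the $\ell$-distance between the ends of $a$, using only edges of lower level than $a$ in tag $q$. This distance may be infinite. Call $a$ *live* in tag $q$ if $P_a\le y^q_a$.

Only live edges lie on shortest paths. To see this, suppose $a$ has level $k$ and is not live. Its ends are joined by lower-level edges of total $\ell$-length below $\Lambda\ell_a$. By (3), this path weighs less than $\Lambda^k\ell_a$ in either direction, and $\Lambda^k\ell_a$ is the weight of each link of $a$.

We now reward raising the price of an edge that is live too often. Let $y_a^{(j)}$ be the $j$th largest of $y^1_a,\dots,y^Q_a$, and define

$$R_a(P)=\max_{1\le j\le Q}\ \min\Big\{P_a,\ \frac{j}{QM},\ 2y_a^{(j)}\Big\}.$$

This function is continuous, nonnegative and nondecreasing in every price.

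**Lemma 3.** $\sum_aR_a(P)\le\varepsilon|P|/2+1$.

*Proof:* Color each edge by the dyadic interval containing $\ell_a$. Since $2/(EU)\le\ell_a\le10/\varepsilon$, at most $J$ colors occur. An unmarked pair $(q,a)$ has a lower-level detour of $\ell$-length at most $2r\ell_a$, so $2y^q_a\le4rP_a/\Lambda=\varepsilon P_a/2$.

Suppose $R_a>\varepsilon P_a/2$, and let $j$ attain the maximum. Then $a$ is marked in at least $j$ tags, and $R_a\le j/(QM)$. There are at most $QM$ marked pairs, so such edges contribute at most $1$ in total. ∎

### C. Prices and Splitting Ratios

We choose prices that maximize the continuous function

$$V(D,P)=\sum_iD_i\bar d_i(P)-A|P|+2r\sum_aR_a(P).$$

It need not be concave in $P$. The next proof uses only the size and monotonicity of the reward.

**Lemma 4.** *Let $D$ have positive entries and $\mathrm{OPT}(D)\le(1+\varepsilon)^2$, and let $P$ maximize $V(D,\cdot)$. Then $|V(D,P)|\le2r$. Moreover, there is a loop-free $Q$-table configuration that routes $D$ with utilization at most $A$ and satisfies, for all $i$ and $e$,*

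$$x_i(e)/c_e\le W\,\bar d_i(P),\qquad W=M\Lambda^K/\varepsilon^2.\tag{5}$$

*Proof:* We proceed in four steps.

*1) The value.* Put $F(P)=\sum_iD_i\bar d_i(P)$. By (1) and (4), every price vector satisfies $F(P)\le r(1+\varepsilon)^6|P|\le r(1+7\varepsilon)|P|$. Lemma 3 then gives $V(D,P)\le2r-\varepsilon r|P|$. At the lowest price vector, $V\ge-A\ge-2r$. So the maximum lies in $[-2r,2r]$, and a maximizer has $|P|\le4/\varepsilon$. In particular, every price can still be increased.

*2) The load.* Select one simple path for each node pair and tag. The demand-weighted length of the selection, averaged over tags, is a linear function $g\cdot P$. The coefficient of $P_e$ in $w^q_e$ is at least $1/c_e$, and all other coefficients are nonnegative. Hence $g_e$ is at least the utilization of $e$ under the selection. The function $F$ is the minimum of these finitely many linear functions.

Let $\mathcal G$ be the convex hull of the vectors $g$ that attain the minimum at $P$. The reward is monotone and $P$ is a maximizer, so for every direction $v\ge0$,

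$$\min_{g\in\mathcal G}g\cdot v=F'(P;v)\le A\sum_ev_e.$$

By the minimax theorem, some $g\in\mathcal G$ has all coordinates at most $A$. It yields a flow of utilization at most $A$ in which tag $q$ carries $D/Q$ on shortest paths of $w^q$.

For each tag and destination, take splitting ratios proportional to this flow. They are defined at every node other than the destination, because $D$ is positive. The flow is acyclic, so these ratios reproduce it. Every packet follows a shortest path of its tag.

*3) The number of live tags.* Suppose $a$ is live in $j>QMP_a$ tags. Then $j/(QM)>P_a$ and $2y_a^{(j)}>P_a$. Increase the price of one link of $a$ by a small $\delta$. This increases $R_a$ by $\delta$, and decreases neither $F$ nor any other reward. So $V$ increases by at least $(2r-A)\delta>0$, a contradiction. Thus $a$ is live in at most $QMP_a$ tags, and $x_i(e)\le MP_a$ for both of its links.

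*4) Inequality (5).* If $x_i(e)>0$, then $e$ lies on a shortest path for $i$ in some tag $q$. By (3), distances in different tags are within a factor $\Lambda^K/\varepsilon$, so

$$\varepsilon\ell_a\le w^q_e\le d^q_i\le(\Lambda^K/\varepsilon)\,\bar d_i.$$

Therefore $x_i(e)/c_e\le M\ell_a\le W\bar d_i$. ∎

## V. SHORT ANNOUNCEMENTS

### A. A Finite Set of Matrices

Put $\delta=\varepsilon/N^2$. Let $\mathcal N$ be the set of matrices with $\mathrm{OPT}\le1+\varepsilon$ whose entries are positive multiples of $\delta$. Every $D$ with $\mathrm{OPT}(D)=1$ is dominated by a member of $\mathcal N$, because rounding up adds at most $\varepsilon$ total demand and all capacities are at least $1$. The entries of these matrices lie in $[\delta,2NU]$, so $\ln|\mathcal N|\le N^2L$.

### B. One Configuration Serves Many Matrices

Put $\kappa=\varepsilon/L$ and $C=3W(1+\ln2E)/(\kappa r\varepsilon^2)$.

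**Lemma 5.** *For every nonempty $\mathcal A\subseteq\mathcal N$, some loop-free $Q$-table configuration has utilization at most $(1+\varepsilon)A$ on at least $\frac12\exp(-4rC)|\mathcal A|$ members of $\mathcal A$.*

*Proof:* Let $\psi(x)=x+\kappa x\ln(x/\delta)$, applied entrywise to matrices. On $[\delta,2NU]$ we have $x\le\psi(x)\le(1+\varepsilon)x$. Write $D^{\mathcal S}$ for the mean of a nonempty set $\mathcal S\subseteq\mathcal A$. Since $\mathrm{OPT}$ is convex and monotone, $\psi(D^{\mathcal S})$ meets the hypotheses of Lemma 4.

Choose $\mathcal S$ and $P$ jointly to maximize

$$\ln|\mathcal S|+C\,V\big(\psi(D^{\mathcal S}),P\big).\tag{6}$$

Comparing with $\mathcal A$ and its best prices gives $|\mathcal S|\ge\exp(-4rC)|\mathcal A|$. Take the configuration of Lemma 4 for $\psi(D^{\mathcal S})$ and $P$. We show that it serves at least half of $\mathcal S$.

Fix a link $e$ and put $u_i=x_i(e)/c_e$, so that $u\cdot D^{\mathcal S}\le A$. Let $\mathcal T$ be the set of $D\in\mathcal S$ with $u\cdot D>(1+\varepsilon)A$, and put $\tau=|\mathcal T|/|\mathcal S|$. Then $\tau<1$. Suppose $\tau>0$.

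Keep $P$ fixed and write $H(D)=\sum_i\bar d_i\psi(D_i)$. Compare $\mathcal S$ in (6) with $\mathcal T$ and with $\mathcal S\setminus\mathcal T$. Averaging the two inequalities with weights $\tau$ and $1-\tau$ gives

$$\tau H(D^{\mathcal T})+(1-\tau)H(D^{\mathcal S\setminus\mathcal T})-H(D^{\mathcal S})\le\frac{\tau\ln\frac1\tau+(1-\tau)\ln\frac1{1-\tau}}{C}\le\frac{\tau\,(1+\ln\frac1\tau)}{C}.\tag{7}$$

Let $\mathrm{kl}(x,y)=x\ln(x/y)-x+y\ge0$. Then $\psi(x)=\psi(y)+\psi'(y)(x-y)+\kappa\,\mathrm{kl}(x,y)$. Expand the left side of (7) around $D^{\mathcal S}$. The linear terms cancel, so it is at least $\tau\kappa\sum_i\bar d_i\,\mathrm{kl}(D^{\mathcal T}_i,D^{\mathcal S}_i)$. By (5) and the log-sum inequality,

$$W\sum_i\bar d_i\,\mathrm{kl}(D^{\mathcal T}_i,D^{\mathcal S}_i)\ge\mathrm{kl}(u\cdot D^{\mathcal T},u\cdot D^{\mathcal S})\ge\mathrm{kl}\big((1+\varepsilon)A,A\big)\ge\frac{r\varepsilon^2}{3}.$$

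Substituting into (7) gives $1+\ln(1/\tau)\ge1+\ln2E$, so $\tau\le1/(2E)$. Summing over the $E$ links completes the proof. ∎

Apply Lemma 5 repeatedly to the matrices not yet served. At most $1+2\exp(4rC)N^2L$ configurations serve all of $\mathcal N$. Naming one of them takes $O(WL^2/\varepsilon^3)$ bits. Loads are linear and monotone in $D$, so this list has ratio $(1+\varepsilon)A\le r(1+11\varepsilon)$. Substituting (2) and (5), we obtain the upper bound.

**Theorem 1.** *Fix an integer $r\ge1$ and a real $\alpha>r$. For every $Q\ge1$, every symmetric network with capacities in $[1,U]$ has a loop-free $Q$-table protocol of ratio $\alpha$ that uses at most*

$$\big(\gamma_r(G)+E/Q\big)\,2^{O(1+\sqrt{\log Q})}\log^3(NU)$$

*bits. The implied constant depends only on $r$ and $\alpha$.*

### C. Computation

Theorem 1 gives no bound on running time. With polynomially many tables, a different construction is efficient, has a smaller overhead and does not depend on $U$.

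**Theorem 2.** *Suppose we are given a symmetric network with rational capacities, a rational $0<\varepsilon\le1/10$, and integers $r$ and $g$ with $\gamma_r(G)\le g\le E$. There is a protocol of ratio $r(1+8\varepsilon)$ that uses $O(g\log^2N/\varepsilon^3)$ bits and $\mathrm{poly}(N/\varepsilon)$ tables, each forwarding along single shortest paths. A one-time randomized setup makes it correct for all traffic matrices with probability at least $1-1/N$. The setup, the operator and the routers run in time polynomial in the input length and $1/\varepsilon$.*

*Proof:* See the Appendix. ∎

## VI. LOWER BOUNDS

Both lower bounds use one family of instances. Many small demands nearly fill the network. A few large demands are hidden among them and must be kept off their direct links.

### A. The Hard Instances

Let $H$ be a subgraph of $G$, and let $m$ be its number of links, which is twice its number of edges. By Abraham and Neiman [16], every connected graph on at most $N$ nodes has a spanning tree in which the ends of the graph's edges are at average distance $O(\log N\log\log N)$. Apply this to each component of $H$, and extend the resulting forest to a spanning tree $T$ of $G$. The ends of the edges of $H$ are then at average distance at most $\sigma=O(\log N\log\log N)$ in $T$.

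Let $\alpha\ge1$, $h\ge1$ and $0<\theta\le1$. Put $\lambda=\log_2 4N$ and $p=\theta/(12\alpha h\sigma)$, and assume

$$m\ge30\alpha hN\lambda/\theta.\tag{8}$$

For a tree edge $a$, let $n_a$ be the number of edges of $H$ whose tree path contains $a$. Assign capacities as follows:

- An edge $a$ of $T$ has capacity $1+h(2pn_a+\lambda)$.
- An edge of $H\setminus T$ has capacity $1$. Its links are called *unit links*.
- Every other edge has capacity $1/N$.

All links other than unit links are *side links*. Their total capacity is at most

$$5Nh\lambda+2hp\sigma m\le\theta m/(3\alpha).\tag{9}$$

In particular, any two capacities are within a factor $N^3$.

For a set $Z$ of links of $H$, define a matrix $D_Z$. It has demand $1+h$ from the tail to the head of each link in $Z$, demand $1$ along each other link of $H$, and no other demand. A configuration *serves* $D_Z$ if its utilization on $D_Z$ is at most $\alpha$.

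**Lemma 6.** *Consider a $B$-bit protocol of ratio $\alpha$ on this network. Suppose that each of its configurations that serves some $D_Z$ has a set $X$ of at least $x$ links of $H$, such that it serves $D_Z$ only when $Z\cap X=\emptyset$. Then $B\ge px-1$.*

*Proof:* Put each link of $H$ in $Z$ independently with probability $p$. Route one unit of each demand directly, and the extra $h$ units along $T$. The number $Y$ of extra demands on a link of the tree edge $a$ is $\mathrm{Bin}(n_a,p)$. Since $\mathbf E\,2^Y\le\exp(pn_a)$, we have $\Pr[Y>2pn_a+\lambda]\le2^{-\lambda}=1/(4N)$. Hence $\mathrm{OPT}(D_Z)\le1$ with probability at least $1/2$, and in that event the protocol must serve $D_Z$. A single configuration does so with probability at most $\exp(-px)$. Therefore $2^B\exp(-px)\ge1/2$. ∎

### B. The Girth Barrier

Let $\alpha<r+1$, and let $H$ attain $\gamma_r(G)$. Put $\theta=1-\alpha/(r+1)$ and $h=3\alpha/\theta$.

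Take any configuration that serves some $D_Z$. It also serves $D_\emptyset$, which has $m$ units of traffic. By (9), at most $\theta m/3$ units touch a side link. A walk that avoids both the side links and its own direct link crosses at least $r+1$ unit links. At most $\alpha m/(r+1)=(1-\theta)m$ units follow such walks. So at least $2\theta m/3$ units use their own direct unit link.

Let $X$ be the set of unit links that carry more than a fraction $\theta/3$ of their own pair's demand. Then $|X|\ge\theta m/3$. A link in $Z\cap X$ would carry more than $h\theta/3=\alpha$. So Lemma 6 applies with $x=\theta m/3$.

### C. The Cost of Few Tables

Now take $H=G$, $\theta=1$ and $h=32Q\alpha^2$, so that $m=E$. For a $Q$-table configuration that serves some $D_Z$, put

$$X=\Big\{\text{unit links }(u,t):\ \sum_q\pi^t_q\,\phi^{q,t}_{u,t}>\alpha/h\Big\}.$$

If $(u,t)\in Z\cap X$, the first hop of the demand from $u$ to $t$ already overloads that link. It remains to show that $X$ is large.

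Under $D_\emptyset$, all $E$ units of traffic are delivered. We bound three parts of this traffic.

1. Tags with $\pi^t_q<1/(6Q)$ carry at most $E/6$ units.
2. By (9), at most $E/3$ units make their last hop on a side link.
3. For the remaining tags, a unit link $(u,t)\notin X$ has $\phi^{q,t}_{u,t}\le6Q\alpha/h$. The flow leaving all nodes, summed over tags and destinations, is the total link load. By (9) this is at most $4\alpha E/3$. So these links deliver at most $8Q\alpha^2E/h=E/4$ units with these tags.

At least $E/4$ units therefore make their last hop on $X$. Each link of $X$ carries at most $\alpha$, so Lemma 6 applies with $x=E/(4\alpha)$.

Substituting the two choices of parameters into (8) and Lemma 6 gives the following.

**Theorem 3.** *Let $G$ be any connected topology and let $\alpha\ge1$. Let $\lambda=\log_24N$ and $\sigma=O(\log N\log\log N)$ be as above. Each statement below holds for some symmetric capacities that are within a factor $N^3$ of one another.*

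*(a) Suppose $\theta=1-\alpha/(r+1)>0$ and $\gamma_r(G)\ge45\alpha^2N\lambda/\theta^2$. Every protocol of ratio $\alpha$, even one using arbitrary tunnels, has*

$$B\ge\frac{\theta^3\gamma_r(G)}{54\,\alpha^2\sigma}-1.$$

*(b) Suppose $E/Q\ge960\alpha^3N\lambda$. Every $Q$-table protocol of ratio $\alpha$, even one with loops, has*

$$B\ge\frac{E}{1536\,Q\,\alpha^4\sigma}-1.$$

### D. The Trade-off

Let $B^*(G,Q,\alpha)$ be the least number of bits in a $Q$-table protocol of ratio $\alpha$, maximized over symmetric capacities in $[1,N^3]$. For an upper bound, apply Theorem 1 with $\min(Q,E)$ tables. For a lower bound, apply the part of Theorem 3 that corresponds to the larger of $\gamma_r(G)$ and $E/Q$. Together they give the main result.

**Theorem 4.** *For every non-integer $\alpha>1$ there is a constant $C_\alpha$ with the following property. If $G$ is connected and $\Gamma=\gamma_{\lfloor\alpha\rfloor}(G)+E/Q\ge C_\alpha N\log N$, then*

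$$\Omega\Big(\frac{\Gamma}{\log N\log\log N}\Big)\le B^*(G,Q,\alpha)\le\Gamma\cdot2^{O(\sqrt{\log N})}.$$

*The implied constants depend only on $\alpha$.*

## VII. CONCLUDING REMARKS

On dense topologies, two separate obstacles force about one parameter per link. The first is the single table. A router that delivers transit traffic over its direct link must send the same fraction of its own traffic there, so it needs to know that its own demand is small. With $Q$ tables, this role can rotate among routers, and the cost falls to about $E/Q$. The second obstacle is girth. When every detour is too long, the large demands must be identified, whatever the forwarding mechanism.

Our bounds are asymptotic and worst-case, and the constants are not meant for deployment. We have not determined whether Theorem 1 can be achieved in polynomial time, or whether its factor $2^{O(\sqrt{\log Q})}$ can be removed. Integer ratios and the range $\Gamma<C_\alpha N\log N$ also remain open in general.

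## APPENDIX: PROOF OF THEOREM 2

### A. Perturbed Shortest Paths

Put $\mu=\varepsilon/(3g)$. Let $\mathcal P$ be the set of nonnegative link-price vectors $p$ with sum at most $1+\varepsilon$ and entries that are multiples of $\varepsilon/E$. For each edge $a$, draw $\xi_a$ independently and uniformly from $\{1/E,2/E,\dots,1\}$. Give each link $e$ of $a$ the weight

$$w_e=(p_e+\mu\xi_a)/c_a.$$

Routers forward on shortest paths and break ties by a fixed order. Random perturbation of weights is also the basis of [8]. We need two estimates for a fixed $p\in\mathcal P$.

*Total length.* Write $p_a=p_e+p_{\bar e}$ and $\ell_a=w_e+w_{\bar e}$. Let $\Delta_a$ be the $\ell$-distance between the ends of $a$ in $G-a$. Put $\theta_a=\max\{0,(c_a\Delta_a/r-p_a)/(2\mu)\}$, which is independent of $\xi_a$. Then

$$c_a\big(d(e)+d(\bar e)\big)\le c_a\min(\ell_a,\Delta_a)\le r\big(p_a+2\mu\min(\xi_a,\theta_a)\big).$$

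Also, $\mathbf E\min(\xi_a,\theta_a)\le\Pr[\xi_a<\theta_a]+1/E$. An edge with $\xi_a<\theta_a$ has $r\ell_a<\Delta_a$, so it is not the longest edge of any cycle of at most $r+1$ edges. There are therefore always at most $g$ such edges. Summing over edges,

$$\mathbf E\sum_ec_e\,d(e)\le r\big(1+\varepsilon+2\mu(g+\tfrac12)\big)\le r(1+2\varepsilon).\tag{10}$$

*Spreading.* Fix a pair $i$, a link $e$ of an edge $a$, and all noise except $\xi_a$. Then $d_i=\min(s+\mu\xi_a/c_a,\ s')$, where $s\ge0$ accounts for simple paths through $a$, and $s'$ for those avoiding it. Put $\theta=\max\{0,c_a(s'-s)/\mu\}$. The route of $i$ uses $e$ only if $\xi_a\le\theta$, which has probability at most $\min(\theta,1)$. On the other hand,

$$\min(1,c_ad_i/\mu)\ge\min(\xi_a,\theta)\ge\xi_a\min(\theta,1).$$

Since $\mathbf E\,\xi_a\ge1/2$, it follows that

$$\Pr[i\text{ uses }e]\le2\,\mathbf E\min(1,c_ed_i/\mu).\tag{11}$$

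### B. Setup

Draw a pool of independent noise vectors and give it to all routers. For $p\in\mathcal P$, let $x^p_i(e)$ be the fraction of the pool in which $i$ uses $e$, and let $\bar d^{\,p}$ be the average distance over the pool.

The random variables in (10) and (11) are bounded by $2E$, and $\ln|\mathcal P|=O(E\ln(E/\varepsilon))$. By Hoeffding's inequality, a pool of size $\mathrm{poly}(N/\varepsilon)$ satisfies the following for all $p$, $i$ and $e$, with probability at least $1-1/N$:

$$\sum_ec_e\bar d^{\,p}(e)\le R:=r(1+3\varepsilon),\qquad x^p_i(e)\le2c_e\bar d^{\,p}_i/\mu+E^{-2}.$$

If $x^p_i(e)>0$, then $d_i\ge\mu/(Ec_e)$ for some vector in the pool. Weights under different noise vectors are within a factor $E$, so $c_e\bar d^{\,p}_i/\mu\ge E^{-2}$. Consequently

$$z^p_i(e):=\frac{\mu\,x^p_i(e)}{3c_e\bar d^{\,p}_i}\in[0,1].$$

### C. Announcement

The announcement has $T=\lceil18g\ln E/\varepsilon^3\rceil$ symbols, each a node pair or a blank. Routers start with $u_e=1$ for every link. In round $j$, they round $u/\|u\|_1$ up to a vector $p^j\in\mathcal P$. They set $z=z^{p^j}_i$ if the $j$th symbol is $i$, and $z=0$ if it is blank. They then multiply each $u_e$ by $1+\varepsilon z(e)$. A packet's tag selects a round and a noise vector uniformly, and these determine the weights used to forward it.

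The operator chooses the symbols by a pessimistic estimator, in the manner of [17]. Scale $D$ so that $\mathrm{OPT}(D)=1$. In round $j$, write $p=p^j$, and let $y^j_e=\sum_iD_ix^p_i(e)/c_e$ be the utilization under these prices. Since $w_e\ge p_e/c_e$, inequality (1) gives

$$p\cdot y^j\le\sum_iD_i\bar d^{\,p}_i\le R.$$

Consider choosing symbol $i$ with probability $D_i\bar d^{\,p}_i/R$, and a blank otherwise. Then $\mathbf E\,z(e)=\beta y^j_e\le1$, where $\beta=\mu/(3R)$. So $\|u\|_1$ grows in expectation by a factor at most $\exp(\varepsilon\beta R)$.

The operator also keeps a private vector $v$, initially all ones. With $\varepsilon'=\varepsilon/(1+\varepsilon)$, it multiplies $v_e$ by

$$\frac{1+\varepsilon'\beta y^j_e}{1+\varepsilon z(e)}.$$

Since $1/(1+\varepsilon z)\le1-\varepsilon'z$ on $[0,1]$, the expectation of $\|v\|_1$ does not grow. By Jensen's inequality for the logarithm, some symbol increases $\|u\|_1\|v\|_1$ by a factor at most $\exp(\varepsilon\beta R)$. The operator tries all symbols and takes one that minimizes this product.

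After $T$ rounds, every link satisfies

$$(1+\varepsilon')^{\beta\sum_jy^j_e}\le u_ev_e\le E^2\exp(\varepsilon\beta RT).$$

Now $\ln(1+\varepsilon')\ge\varepsilon/(1+2\varepsilon)$ and $\beta R=\varepsilon/(9g)$. Hence the final utilization of $e$ is

$$\frac1T\sum_jy^j_e\le(1+2\varepsilon)(1+\varepsilon)R\le r(1+8\varepsilon).$$

Each symbol takes $O(\log N)$ bits. The computation consists of one linear program and polynomially many shortest-path and arithmetic operations on rationals of polynomial length. ∎

## REFERENCES

[1] D. Xu, M. Chiang, and J. Rexford, "Link-state routing with hop-by-hop forwarding can achieve optimal traffic engineering," *IEEE/ACM Trans. Networking*, vol. 19, no. 6, 2011.

[2] Z. Wang, Y. Wang, and L. Zhang, "Internet traffic engineering without full mesh overlaying," *INFOCOM*, 2001.

[3] K. Xu et al., "One more weight is enough: Toward the optimal traffic engineering with OSPF," arXiv:1011.5015.

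[4] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," *STOC*, 2008.

[5] M. Chiesa, G. Rétvári, and M. Schapira, "Lying your way to better traffic engineering," arXiv:1610.02728.

[6] G. Zuzic ⓡ B. Haeupler ⓡ A. Roeyskoe, "Sparse semi-oblivious routing: Few random paths suffice," arXiv:2301.06647.

[7] P. Psenak et al., "Multi-topology (MT) routing in OSPF," RFC 4915, 2007.

[8] M. Motiwala, M. Elmore, N. Feamster, and S. Vempala, "Path splicing," *SIGCOMM*, 2008.

[9] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares, "On sparse spanners of weighted graphs," *Discrete Comput. Geom.*, vol. 9, 1993.

[10] M. Thorup and U. Zwick, "Approximate distance oracles," *J. ACM*, vol. 52, no. 1, 2005.

[11] S. Arora, E. Hazan, and S. Kale, "The multiplicative weights update method: A meta-algorithm and applications," *Theory of Computing*, vol. 8, 2012.

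[12] D. Karger, P. Klein, and R. Tarjan, "A randomized linear-time algorithm to find minimum spanning trees," *J. ACM*, vol. 42, no. 2, 1995.

[13] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," *SODA*, 2012.

[14] J. Sherman, "Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow," *STOC*, 2017.

[15] A. Ene, G. Miller, J. Pachocki, and A. Sidford, "Routing under balance," arXiv:1603.09009.

[16] I. Abraham and O. Neiman, "Using petal-decompositions to build a low stretch spanning tree," *STOC*, 2012.

[17] N. Young, "Randomized rounding without solving the linear program," *SODA*, 1995.
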